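# How Much Power Can Be Gained: Optimal Sample Sizes for Conditional Independence Tests Against Low-Order Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of $X\perp Y|Z$ for categorical data lose power quickly as conditioning variables are added. A common remedy is to look only for interactions of low order. We determine how much this can achieve when the level must hold under every conditionally independent distribution. Suppose that $Z$ takes $K$ values, that the conditional mutual information is at least $\delta$, and that the conditional log odds ratios lie in a known space of dimension $d$. Up to logarithmic factors,
$$\min\big\{(Kd)^{1/2}/\delta,\ K^{3/4}d^{1/8}/\delta,\ K^{6/7}/\delta^{8/7}\big\}$$
observations suffice. This many are necessary for the hardest such space, once $\delta$ is below a fixed negative power of $\log 2d$. For interactions of bounded magnitude the answer drops to $K^{1/2}d^{3/8}/\delta$, which is exact up to constants for every hierarchical log-linear model with $d\le K^{4/5}$. In particular, for fixed $b$ and $k$, bounded interactions of order $k$ with $m$ conditioning variables on $b$ levels require a sample of order $b^{m/2}m^{3k/8}/\delta$.

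**Keywords:** conditional independence tests, conditional mutual information, interaction order, log-linear models, sample complexity

## 1. Introduction

We consider testing whether categorical variables $X$ and $Y$ are independent given $Z=(Z_1,\dots,Z_m)$. Such tests drive Markov blanket discovery, feature selection and constraint-based structure learning. Their main difficulty is the number of strata, which is $K=b^m$ when each $Z_i$ has $b$ levels.

Kubkowski, Mielniczuk and Teisseyre (2021) estimate that the asymptotic test based on conditional mutual information (CMI) needs of order $K/\delta$ observations to detect a CMI of $\delta$. They cut the Möbius expansion of CMI after the terms involving one conditioning variable ($SECMI$) or two ($SECMI3$), calibrate by permutations within strata, and observe large gains in simulations. Their theory concerns fixed $m$ and does not say how large the gain can be. They leave open how the order of interactions should be balanced against the size of the conditioning set.

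Two extreme cases are understood. For unrestricted alternatives, Canonne et al. (2018) found the optimal sample size under total variation separation, which is of order $K^{6/7}$ when the separation is fixed. Seyfried et al. (2025) obtained $\min\{K^{7/8}/\delta,K^{6/7}/\delta^{8/7}\}$ for separation in CMI, up to logarithms. Kim et al. (2023) showed that permutation calibration retains optimality, while the asymptotic $\chi^2$ and $G$ tests are suboptimal. At the other extreme, an association common to all strata can be detected even when strata are sparse (Mantel and Haenszel, 1959; Breslow, 1981). Zeng et al. (2024) estimate a homogeneous effect consistently when $n\gg K^{1/2}$.

We treat the range between these extremes, for which we know of no earlier optimal rates. The null hypothesis is unrestricted, and under the alternative the law of $Z$ and the margins of $X$ and $Y$ in each stratum are arbitrary. Only the association between $X$ and $Y$ is structured. We find that:

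- Low order reduces the exponent of $K$ from $6/7$ to $1/2$, and no valid test does better.
- As the number of interaction parameters grows, the worst-case sample size passes through three regimes. The intermediate one, $K^{3/4}d^{1/8}$, is attained by a new test that uses the model only to select strata.
- The magnitude of the interaction coefficients matters polynomially. For variables with many levels, order $k\le m/3$ costs a factor $b^{k/2}$ in general, but only $b^{3k/8}$ when the interactions are bounded.

Section 2 defines the problem and Section 3 states the results. Section 4 constructs the tests, Section 5 describes the least favourable distributions, and Section 6 lists open questions. Proofs are in the appendices.

## 2. Preliminaries

The variables $X$ and $Y$ take values in fixed finite alphabets with at least two elements. The variable $Z$ takes values in a set $\mathcal Z$ of $K\ge2$ strata. Logarithms are natural and $\|g\|^2=K^{-1}\sum_z g(z)^2$. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on the alphabets of $X$ and $Y$, and on $L$ where it appears.

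A test is *valid* if it rejects with probability at most $0.05$ under every distribution satisfying $H_0:X\perp Y|Z$. For a class $\mathcal A$ of alternatives, $n^*(\mathcal A)$ is the smallest number of iid observations for which some valid test has power at least $0.9$ throughout $\mathcal A$. By repeating a test, one sees that other choices of level and power change $n^*$ only by a constant factor.

A *subtable* $s$ is a choice of $x<x'$ and $y<y'$. Let $V$ be a linear space of functions on $\mathcal Z$, of dimension $d\ge1$. The class $\mathcal A(V,\delta)$ consists of the distributions with $I(X,Y|Z)\ge\delta$ such that, for every subtable $s$, some $\theta_s\in V$ satisfies
$$p(x,y,z)\,p(x',y',z)=e^{\theta_s(z)}\,p(x,y',z)\,p(x',y,z)\qquad\text{for all }z. \tag{1}$$
Empty cells are allowed. Condition (1) holds whenever $p(x,y,z)=f(x,z)g(y,z)e^{\theta_{xy}(z)}$ with $\theta_{xy}\in V$ and arbitrary $f,g\ge0$.

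The subclass $\mathcal A_L(V,\delta)$ of *bounded interactions* imposes two further conditions: $\|\theta_s\|\le L$, and $|\theta_s(z)|\le L$ wherever the two sides of (1) are nonzero. The first bounds the coefficients in an orthonormal basis. The second bounds those odds ratios that are defined.

The main example is $\mathcal Z=\{1,\dots,b\}^m$, with the space $V_k$ spanned by the functions of at most $k$ coordinates. Its dimension is
$$d_k=\sum_{j\le k}\binom mj(b-1)^j\le\binom mk b^k .$$
Here (1) says that the Möbius expansion of the log odds ratio stops at order $k$. This differs from the vanishing of interaction informations, which also depend on the margins. The orders $k=1$ and $k=2$ involve the same groups of variables as $SECMI$ and $SECMI3$. The simulation models P1–P4 of Kubkowski et al. (2021) have orders $0,0,1,2$.

Let $\varphi=(\varphi_1,\dots,\varphi_d)^T$ be an orthonormal basis of $V$. We call $V$ *homogeneous* if it contains the constants and $|\varphi(z)|^2=d$ for all $z$. The space $V_k$ is homogeneous, as is the space of every hierarchical log-linear model. Indeed, $|\varphi(z)|^2$ does not depend on the basis, and these spaces are invariant under permutations of the levels of each coordinate, which act transitively on $\mathcal Z$.

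## 3. Required Sample Sizes

### 3.1 Interactions of Arbitrary Magnitude

Define
$$R(K,d,\delta)=\min\Big\{\frac{(Kd)^{1/2}}{\delta},\ \frac{K^{3/4}d^{1/8}}{\delta},\ \frac{K^{6/7}}{\delta^{8/7}}\Big\}.$$

**Theorem 1** *(i) For every space $V$ of dimension $d$ and every $\delta\le1/2$,*
$$n^*(\mathcal A(V,\delta))\le C\log^2(2K/\delta)\,R(K,d,\delta).$$
*(ii) For all $1\le d\le K$ and $\delta\le c(\log 2d)^{-6}$, there is a space $V$ of dimension $d$ with*
$$n^*(\mathcal A(V,\delta))\ge c\,(\log 2d)^{-9}R(K,d,\delta).$$
*(iii) If $1\le k\le m/3$ and $\delta\le c(k\log b)^{-6}$, then*
$$n^*(\mathcal A(V_k,\delta))\ge c\,(k\log b)^{-9}\,b^{(m+k)/2}/\delta .$$

For $d=K^\gamma$ and $\delta=(\log K)^{-7}$, the worst-case sample size is therefore $K^{e(\gamma)+o(1)}$, with the following exponent.

| $\gamma$ | $[0,\,2/3]$ | $[2/3,\,6/7]$ | $[6/7,\,1]$ |
|---|---|---|---|
| $e(\gamma)$ | $(1+\gamma)/2$ | $(6+\gamma)/8$ | $6/7$ |

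The case $d=K$ recovers the known unrestricted rate. A bound on the number of parameters guarantees a polynomial gain exactly when $\gamma<6/7$.

### 3.2 Bounded Interactions

The next result applies to each homogeneous space individually and has no logarithmic factors.

**Theorem 2** *Let $V$ be homogeneous of dimension $d$, let $L\ge1$, and let $\delta\le c\min\{1,K^{1/2}d^{-5/8}\}$. Then*
$$c\,\frac{K^{1/2}d^{3/8}}{\delta}\le n^*(\mathcal A_L(V,\delta))\le C\,\frac{K^{1/2}d^{3/8}}{\delta}.$$

For $d\le K^{4/5}$ the restriction on $\delta$ is just $\delta\le c$. Substituting $d_k$ into the two theorems gives the trade-off between the interaction order and the conditioning set.

**Corollary 1** *(i) For fixed $b$, $k$ and $L\ge1$, and all sufficiently small $\delta$, uniformly in $m\ge \max(k,1)$,*
$$n^*(\mathcal A_L(V_k,\delta))\asymp b^{m/2}m^{3k/8}/\delta .$$
*(ii) For fixed $m\ge3k\ge3$ and $\delta=(\log b)^{-7}$, as $b\to\infty$,*
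$$n^*(\mathcal A(V_k,\delta))=b^{m/2+k/2+o(1)},\qquad n^*(\mathcal A_1(V_k,\delta))=b^{m/2+3k/8+o(1)}.$$

Thus, for bounded interactions, each additional conditioning variable costs a factor of about $\sqrt b$, and each additional order costs a factor of order $m^{3/8}$.

## 4. Testing Conditional Independence Using Pairs

### 4.1 Pair Scores

We use three independent samples whose sizes are Poisson with mean $n$. They can be drawn from $300n$ observations except with probability at most $0.01$, in which case we accept $H_0$.

In one sample, the stratum sizes $N_z$ are independent Poisson variables with means $t_z=np(z)$. We group consecutive observations of each stratum into $M_z=\lfloor N_z/2\rfloor$ pairs. For a fixed subtable, a pair has score $U=1$ if it is $\{(x,y),(x',y')\}$, score $U=-1$ if it is $\{(x,y'),(x',y)\}$, and score $0$ otherwise. Eliminating the margins by pairing is classical (Liang and Qin, 2000); see Chen et al. (2026) for its use in local permutation tests.

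Let $R_z$ be the number of nonzero scores in stratum $z$. Dropping the index $s$, put
$$q_z=P(U\ne0\,|\,z),\qquad w_z=\mathbb ER_z=q_z\mathbb EM_z,\qquad \tau_z=\tanh(\theta(z)/2),$$
with $q_z=0$ if $p(z)=0$. By (1), $P(U=\pm1|z)=q_z(1\pm\tau_z)/2$. Under $H_0$, the nonzero scores are independent fair signs given their positions.

**Lemma 1** *(i) $\frac14\min(t_z,t_z^2)\le\mathbb EM_z\le t_z/2$ and $\operatorname{Var}M_z\le4\mathbb EM_z$.*

*(ii) Both $R_z$ and the sum of the scores in stratum $z$ have variance at most $5w_z$. Moreover, $w_z^2\,\mathbb E(1+R_z)^{-2}\le16$.*

*(iii) If $0\le q_zf(z)\le1$ for all $z$ and $\sum_zp(z)q_zf(z)\ge\varepsilon$, then $\sum_zw_zf(z)\ge\frac1{16}\min(n\varepsilon,n^2\varepsilon^2/K)$.*

**Lemma 2** *For a distribution in $\mathcal A(V,\delta)$ with $\delta\le1/2$, some subtable satisfies $\sum_zp(z)q_z\tau_z\theta(z)\ge c\delta$, and some subtable satisfies $\sum_zp(z)q_z\tau_z^2\ge c\delta/\log(e/\delta)$.*

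### 4.2 Three Tests

Let $\alpha_0$ be $0.05$ divided by three times the number of subtables. Each test below is applied to every subtable, and we reject if any application rejects. Put $\Delta=C_1d\log(2Kn)$, where $C_1$ is a large constant.

**Ridge test** (for homogeneous $V$). From the first sample compute
$$\mathbf A=dI_d+\sum_zR_z\varphi(z)\varphi(z)^T,\qquad\kappa(z,z')=\varphi(z)^T\mathbf A^{-1}\varphi(z').$$
Let $(U_i,z_i)$ and $(U'_j,z'_j)$ be the scores and strata of the pairs in the other two samples. Reject if
$$T=\sum_{i,j}U_iU_j'\kappa(z_i,z_j')>\Big(\alpha_0^{-1}\sum_{i,j}\big(U_iU_j'\kappa(z_i,z_j')\big)^2\Big)^{1/2}.$$
This normalization is related to regularized kernel tests (Harchaoui et al., 2007) and to flattening (Diakonikolas and Kane, 2016).

**Likelihood ratio test.** If a sample has $r$ nonzero scores, reject when
$$\Lambda=\sup_{g\in V}\sum_i\log\big(1+U_i\tanh(g(z_i)/2)\big)>d\log(r+1)+\log(1/\alpha_0).$$

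**Screened test.** Let $W_z$ be the product of the first two scores in stratum $z$, with $W_z=0$ if $N_z<4$. Define $W'_z$ in the same way from a second sample. Let $\Omega$ be the convex hull of the indicators of the sets $\{z:|g(z)|>1\}$, $g\in V$. Choose
$$\hat\omega\in\arg\max\Big\{\sum_z\omega_z^{2/3}:\ \omega\in\Omega,\ \sum_z\omega_z(W_z')^2\le100\Delta\Big\}.$$
Reject if $\sum_z\hat\omega_zW_z>(\alpha_0^{-1}\sum_z\hat\omega_z^2W_z^2)^{1/2}$. The weights $\hat\omega$ are spread over as many strata as possible, subject to a bound on the noise they admit.

**Proposition 1** *Each test has level $\alpha_0$. Suppose that (1) holds, and let $\mathcal N=\sum_zw_z\tau_z^2$. Each test rejects with probability at least $0.95$ under the corresponding condition below.*

*(i) Ridge test: for some $g\in V$ with $\|g\|\le L$, the quantity $\mathcal N_g=\sum_zw_z\tau_zg(z)$ satisfies*
$$\sum_zw_zg(z)^2\le L\mathcal N_g\qquad\text{and}\qquad\mathcal N_g\ge Cd^{1/2}\min(d,n)^{1/4}.$$

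*(ii) Likelihood ratio test: $\mathcal N\ge\Delta$.*

*(iii) Screened test: $\mathcal N<\Delta$ and $\sum_{z:t_z\le1}t_zq_z\tau_z^2\ge CK^{3/4}\Delta^{1/8}$.*

## 5. Lack of Power of Valid Tests

The lower bounds share one construction, in which $X$ and $Y$ are binary. Its outline is that of Canonne et al. (2018): heavy null strata conceal light ones, and three moments are matched. The new difficulty is that the strata cannot be generated independently. Their log odds ratios must come from one function in $V$, and that function must vanish on all the heavy strata.

For $A,B\in[0,1]$ and signs $\sigma,\sigma'$, consider the table
$$\frac14\begin{pmatrix}1+\sigma\sqrt{1-A}&1+\sigma'\sqrt{1-B}\\ 1-\sigma'\sqrt{1-B}&1-\sigma\sqrt{1-A}\end{pmatrix}. \tag{2}$$
Its two diagonal products are $A/16$ and $B/16$. Hence it satisfies (1) if $A=e^\theta B$, and it is a product distribution if $A=B$. By Pinsker's inequality, its mutual information is at least $(A-B)^2/32$.

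Let $Q_j^{A,B}$ be the law of $j$ iid draws from (2), averaged over independent fair signs. Averaging removes the odd powers of the square roots. Thus $Q_1^{A,B}$ is uniform, and $Q_j^{A,B}$ is affine in $(A,B)$ for $j\le3$. For $a\in(0,1)$ put
$$\chi_j(A,B;A',B')=\sum_o\frac{Q_j^{A,B}(o)\,Q_j^{A',B'}(o)}{Q_j^{a,a}(o)}-1 .$$
All cells of (2) are at most $1/2$, and for $A=B=a$ they are at least $a/8$. The outcome in which all draws fall in the first cell has averaged probability at least $4^{-j}$. Therefore
$$16^{-j}\le1+\chi_j\le(4/a)^j. \tag{3}$$
For $j\le3$, $\chi_j$ is a bilinear form in $(A-a,B-a)$ and $(A'-a,B'-a)$, with coefficients bounded by $Ca^{-3}$.

Fix $n$, a number $\gamma\ge4000\delta$, and $0<h\le\min(n,K)$. Set
$$\lambda=\frac{4000\,n\delta}{\gamma K},\qquad\nu=K\lambda^2=\frac{4000^2}{\gamma^2}\cdot\frac{n^2\delta^2}{K}. \tag{4}$$
We generate a random distribution $P_1$ as follows.

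- One stratum $z_0$ has weight $10n$, and $X$ and $Y$ are constant on it.
- Each other stratum independently joins a set $D$ of *decoys* with probability $h/K$. A decoy has weight $1$ and parameters $(a,a)$.
- The remaining strata are *light*. They have weight $\lambda$, and their parameters $(A_z,B_z)$ are drawn from a joint law that may depend on $D$.

Each stratum $z\ne z_0$ receives the table (2) with its own independent signs, and $p(z)$ is proportional to the weights. Using $(a,a)$ in the light strata as well gives a random null distribution $P_0$. Since $K\lambda\le n$, the total weight is at most $111n$ when $|D|\le100n$. Consequently,
$$|D|\le100n\ \text{ and }\sum_{z\text{ light}}(A_z-B_z)^2\ge\gamma K\quad\Longrightarrow\quad I_{P_1}(X,Y|Z)\ge\delta. \tag{5}$$

Draw Poisson counts $N_z$ with means equal to the weights. Let $S$ be the set of light strata with $N_z\ge2$, and let $S_0=\{z\in S:N_z\le3\}$. By Bayes' rule, the probability $\pi_j$ that a stratum $z\neq z_0$ with count $j$ is light satisfies $\pi_j\le eK\lambda^j/h$. Let $(A'_z,B'_z)_z$ be a copy of the parameters that is conditionally independent given $D$, and define
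$$\Xi=\mathbb E\Big[\prod_{z\in S_0}\big(1+\pi_{N_z}\chi_{N_z}(A_z,B_z;A_z',B_z')\big)\,\Big|\,D,(N_z)_z\Big].$$

**Lemma 3** *If $\nu\le aK^{1/2}h^{1/4}/100$, $P(\Xi\le1.1)\ge0.9$ and $P(P_1\in\mathcal A)\ge0.6$, then $n^*(\mathcal A)>n$.*

Spaces of bounded dimension are covered by the familiar birthday bound.

**Lemma 4** *If $V$ contains the constants and $\delta\le c$, then $n^*(\mathcal A_1(V,\delta))\ge cK^{1/2}/\delta$.*

For Theorem 1 we take $\theta$ to be a sum of three heavy-tailed effects, none of which separately predicts the sign of the sum. For Theorem 2 we take a Gaussian element of $V$ conditioned to vanish on the decoys.

## 6. Conclusions and Future Work

Restricting attention to low-order interactions gives a polynomial gain in the number of strata without weakening the level of the test. It does not remove the exponential dependence on $m$. By Lemma 4, that would require additional assumptions, even when the odds ratio is constant.

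Some cases remain open. For $V_k$ with unbounded coefficients, our bounds do not match when $k>m/3$. For $k\le m/3$ they differ by at most $\binom mk^{1/2}$ and logarithms. Theorem 2 does not cover $d\gg K^{4/5}$ at fixed $\delta$. Our least favourable distributions contain strata in which $X$ or $Y$ is constant, so better rates may hold when all conditional cell probabilities are bounded away from zero.

We have not optimized constants or run experiments. We also do not know whether the weights of the screened test can be computed efficiently.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1** We drop the index $z$. Since $P(N\text{ odd})=(1-e^{-2t})/2$, we have $\mathbb EM=(2t-1+e^{-2t})/4$, which gives the bounds on the mean. The Poisson Poincaré inequality $\operatorname{Var}f(N)\le t\,\mathbb E(f(N+1)-f(N))^2$ gives
$$\operatorname{Var}M\le tP(N\text{ odd})\le\min(t,t^2)\le4\mathbb EM.$$

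A sum of $M$ iid variables with second moment $q$ has variance at most $q\mathbb EM+q\operatorname{Var}M\le5w$. For $u\in[0,1]$, the bound $M\ge(N-1)/2$ gives
$$\mathbb E(1-u)^M\le e^{1/2}\exp\big(-t(1-e^{-u/2})\big)\le2e^{-u\mathbb EM/2}.$$
Hence $\mathbb E(1-u)^R=\mathbb E(1-qu)^M\le2e^{-uw/2}$. For $w>0$ it follows that
$$\mathbb E(1+R)^{-2}\le\mathbb E\frac{2}{(R+1)(R+2)}=2\int_0^1u\,\mathbb E(1-u)^R\,du\le\frac{16}{w^2}.$$

For (iii), note that $\sum_zt_zq_zf(z)\ge n\varepsilon$. If the strata with $t_z>1$ contribute at least $n\varepsilon/2$, then (i) gives $\sum_zw_zf(z)\ge n\varepsilon/8$. Otherwise, by Cauchy–Schwarz,
$$\sum_zw_zf(z)\ge\frac14\sum_{t_z\le1}(t_zq_zf(z))^2\ge\frac{n^2\varepsilon^2}{16K}.\qquad\blacksquare$$

**Proof of Lemma 2** Fix a stratum, with table $p=(p_{xy})$ and mutual information $I_z$. By (1), the support of $p$ is a rectangle. We use the identity $p_{xy}-p_xp_y=\sum_{x',y'}(p_{xy}p_{x'y'}-p_{xy'}p_{x'y})$ and collect the four terms belonging to each subtable. Bounding $I_z$ by the symmetrized divergence gives
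$$I_z\le\sum_{x,y}(p_{xy}-p_xp_y)\log\frac{p_{xy}}{p_xp_y}=\frac12\sum_sq_{s,z}\tau_{s,z}\theta_s(z).$$
Averaging over $z$ proves the first claim.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the matrix $(\sqrt{p_{xy}})$, so that $\sum_i\sigma_i^2=1$. By the Cauchy–Binet formula,
$$e_z:=1-\sum_i\sigma_i^4=2\sum_s\big(\sqrt{p_{xy}p_{x'y'}}-\sqrt{p_{xy'}p_{x'y}}\big)^2\le\sum_sq_{s,z}\tau_{s,z}^2.$$
The leading singular vectors can be taken nonnegative. Their squares define a product distribution $p'$ with $\sum(\sqrt p-\sqrt{p'})^2=2(1-\sigma_1)\le2e_z$. Mix each factor of $p'$ with the uniform distribution, giving the latter weight $e_z$. The resulting product $p''$ satisfies $p''\ge ce_z^2$ and $\sum(\sqrt p-\sqrt{p''})^2\le12e_z$.

We now apply the inequality (Birgé and Massart, 1998, Lemma 5)
$$KL(p\|p'')\le\big(2+\log\max(p/p'')\big)\sum(\sqrt p-\sqrt{p''})^2 .$$
It gives $I_z\le KL(p\|p'')\le Ce_z\log(e/e_z)$. By concavity, $\bar e=\sum_zp(z)e_z$ satisfies $\delta\le C\bar e\log(e/\bar e)$. Thus $\bar e\ge c\delta/\log(e/\delta)$, which proves the second claim. $\blacksquare$

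## Appendix B. Proof of Proposition 1

We twice use the fact that $r$ affine hyperplanes divide $\mathbb R^d$ into at most $(r+1)^d$ open cells.

**Level.** For the ridge and screened tests, condition on everything except the signs entering the final sum, and apply Chebyshev's inequality.

For the likelihood ratio test we need a bound on the Shtarkov sum of logistic regression. This bound is known (see Chardon et al., 2026), and we include the short argument. Condition on the positions of the $r$ nonzero scores, and let $\xi_i$ be iid standard logistic variables. Under $H_0$,
$$\mathbb Ee^\Lambda=\sum_{u\in\{\pm1\}^r}\sup_{g\in V}P\big(u_i(g(z_i)+\xi_i)>0\text{ for all }i\big).$$
This is at most the expected number of cells cut out in $V$ by the equations $g(z_i)=-\xi_i$, and so at most $(r+1)^d$. Markov's inequality gives level $\alpha_0$.

**Part (i).** Put $\mu=\sum_zw_z\tau_z\varphi(z)$ and $\Sigma=\sum_zw_z\varphi(z)\varphi(z)^T$. Define
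$$u=\mu^T\mathbf A^{-1}\mu,\qquad v^2=\operatorname{tr}\big[(\mathbf A^{-1}\Sigma)^2\big]=\sum_{z,z'}w_zw_{z'}\kappa(z,z')^2 .$$
By Lemma 1(ii), the vector $\sum_iU_i\varphi(z_i)$ has mean $\mu$ and covariance $\Gamma\preceq5\Sigma$. Given $\mathbf A$, the statistic $T$ therefore has mean $u$ and variance
$$2\mu^T\mathbf A^{-1}\Gamma\mathbf A^{-1}\mu+\operatorname{tr}\big[(\mathbf A^{-1}\Gamma)^2\big]\le10uv+25v^2.$$
The sum in the rejection threshold has conditional mean $v^2$. Hence the test rejects with conditional probability at least $0.98$ whenever $u>Cv$.

Write $g=\vartheta^T\varphi$, so that $|\vartheta|\le L$. By Cauchy–Schwarz, $u\ge\mathcal N_g^2/\vartheta^T\mathbf A\vartheta$. The denominator has mean at most $dL^2+L\mathcal N_g$. Thus $u\ge c\min(\mathcal N_g^2/d,\mathcal N_g)$ with probability at least $0.99$. By Markov's inequality, it now suffices to prove
$$\mathbb Ev^2\le C\min(d,n). \tag{6}$$

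Fix $z$ with $w=w_z>0$, write $R=R_z$, and condition on all the other counts. Let $\kappa_0$ be the kernel computed with $R=0$. The Sherman–Morrison formula gives
$$\kappa(z,z')=\frac{\kappa_0(z,z')}{1+\beta R},\qquad\beta=\kappa_0(z,z)\le\frac{|\varphi(z)|^2}{d}=1.$$
So $\kappa(z,z')$ is a fixed multiple of $F=(1+\beta w)/(1+\beta R)$. As $F\le1+w/(1+R)$, Lemma 1(ii) gives $\mathbb EF^2\le25$.

The size-biased version of $R$ has mean at most $w+5$. Jensen's inequality then gives, for $j=1,2$,
$$\mathbb E(RF^j)\ge w\Big(\frac{1+\beta w}{1+\beta(w+5)}\Big)^j\ge\frac w{6^j}.$$
Using also $\mathbb E(R^2F^2)\ge(\mathbb E RF)^2$, we obtain
$$w\,\mathbb EF^2\le900\,\mathbb E(RF^2),\qquad w^2\,\mathbb EF^2\le900\,\mathbb E(R^2F^2).$$
Apply the first inequality in turn to $z$ and $z'$ when $z\ne z'$, and the second when $z=z'$. With $\hat\Sigma=\mathbf A-dI_d$, this yields
$$\mathbb Ev^2\le900^2\,\mathbb E\sum_{z,z'}R_zR_{z'}\kappa(z,z')^2=900^2\,\mathbb E\operatorname{tr}\big[(\mathbf A^{-1}\hat\Sigma)^2\big]\le900^2\,\mathbb E\operatorname{rank}\hat\Sigma .$$
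The rank is at most $d$ and at most the number of pairs, which proves (6).

**Part (ii).** Taking $g=\theta$ gives $\Lambda\ge\Lambda_0=\sum_i\log(1+U_i\tau_{z_i})$. For one pair in stratum $z$,
$$\mathbb E(1+U\tau_z)^{-1/2}=1-q_z+\frac{q_z}2\big(\sqrt{1+\tau_z}+\sqrt{1-\tau_z}\big)\le1-\frac{q_z\tau_z^2}8.$$
The sum $\sum_zM_zq_z\tau_z^2$ has mean $\mathcal N$ and variance at most $4\mathcal N$. It therefore exceeds $\mathcal N/2$ with probability at least $0.99$. Given such counts, Markov's inequality for $e^{-\Lambda_0/2}$ gives $P(\Lambda_0\le\mathcal N/16)\le e^{-\mathcal N/32}\le0.01$. Finally, $r\le100n$ with probability at least $0.99$, and then the threshold is below $\Delta/16$ for large $C_1$.

**Part (iii).** Put $v_z=\mathbb EW_z^2=P(N_z\ge4)q_z^2$. Then $v_z\le w_z$ and $\mathbb EW_z=v_z\tau_z^2$.

We first bound the noise. By shrinking $g$ slightly, every set $\{g>1\}$ is realized on an open cell of the hyperplanes $g(z)=1$. Hence there are at most $(K+1)^{2d}$ sets of the form $\{|g|>1\}$. For the indicator $\omega$ of each such set,
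$$\mathbb E\exp\Big(-\sum_z\omega_z(W_z')^2\Big)\le\exp\Big(-\frac12\sum_z\omega_zv_z\Big).$$
By Markov's inequality, a union bound and linearity, with probability at least $0.99$ every $\omega\in\Omega$ satisfies $\sum_z\omega_zv_z\le2\sum_z\omega_z(W_z')^2+2\Delta$. In particular,
$$\sum_z\hat\omega_zv_z\le202\Delta. \tag{7}$$

Next we bound the signal. If $\zeta>0$ has distribution function $\tanh^2(\cdot/2)$, then $\tau_z^2=P(|\theta(z)/\zeta|>1)$. Thus $\tau^2\in\Omega$. Since $\sum_z\tau_z^2v_z\le\mathcal N<\Delta$, the vector $\tau^2$ is feasible with probability at least $0.99$. In that case the derivative of the objective at $\hat\omega$ in the direction $\tau^2-\hat\omega$ is nonpositive. This forces $\hat\omega_z>0$ wherever $\tau_z\ne0$, and
$$\sum_{z:\tau_z\neq0}\tau_z^2\hat\omega_z^{-1/3}\le\sum_z\hat\omega_z^{2/3}\le K.$$
Hölder's inequality, together with $P(N_z\ge4)\ge t_z^4/66$ for $t_z\le1$, gives
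$$\Big(\sum_{t_z\le1}t_zq_z\tau_z^2\Big)^4\le K^3\sum_{t_z\le1}\hat\omega_zt_z^4q_z^4\tau_z^2\le66K^3\sum_z\hat\omega_zv_z\tau_z^2 .$$
Given $\hat\omega$, the test statistic therefore has mean at least $C^4\Delta^{1/2}/66$, where $C$ is the constant in the hypothesis. By (7), both its variance and the mean of $\sum_z\hat\omega_z^2W_z^2$ are at most $202\Delta$. For large $C$ the test rejects with conditional probability at least $0.98$. $\blacksquare$

## Appendix C. Proofs of the Upper Bounds

**Proof of Theorem 1(i)** Let $\ell=\log(2K/\delta)$ and $n=\lceil C_2\ell^2R(K,d,\delta)\rceil$, where $C_2$ is large. Then $\Delta\le Cd\ell\log C_2$. Run the likelihood ratio and screened tests for $V$, and the ridge test for the space of all functions on $\mathcal Z$.

By Lemma 2, some subtable has $\sum_zp(z)q_z\tau_z^2\ge\varepsilon:=c\delta/\ell$. Proposition 1(i), with $g=\tau$ and $L=1$, gives the required power if
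$$\mathcal N\ge\Delta':=CK^{1/2}\min(K,n)^{1/4}.$$
Proposition 1(ii) gives it if $\mathcal N\ge\Delta$. Also, by Lemma 1(iii), $16\mathcal N\ge\min(n\varepsilon,n^2\varepsilon^2/K)$. We distinguish cases according to which term attains the minimum in $R$.

If it is the first, then $n\varepsilon\ge cC_2\ell(Kd)^{1/2}$. Hence $\mathcal N\ge cC_2\ell d\ge\Delta$.

If it is the third, then $n^2\varepsilon^2/K\ge cC_2^{7/4}K^{1/2}n^{1/4}$, which is an arbitrarily large multiple of $\Delta'$. Since $\Delta'\le CK$, the same is true of $n\varepsilon$. Hence $\mathcal N\ge\Delta'$.

If it is the second, we may assume that $\mathcal N<\min(\Delta,\Delta')$. Now $n\varepsilon\ge cC_2\ell K^{3/4}d^{1/8}$, so
$$\sum_{t_z>1}t_zq_z\tau_z^2\le4\mathcal N\le CK^{3/4}\le n\varepsilon/2.$$
The strata with $t_z\le1$ therefore contribute at least $n\varepsilon/2$, and Proposition 1(iii) applies. $\blacksquare$

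**Proof of the upper bound in Theorem 2** Take the first subtable of Lemma 2 and $g=\theta$. Lemma 1(iii), with $f=\tau\theta/L$, gives $\mathcal N_g\ge c\min(n\delta,n^2\delta^2/K)$. This is a large multiple of $d^{3/4}$ when $n$ is a large multiple of $K^{1/2}d^{3/8}/\delta$. Wherever $w_z>0$ we have $|\theta(z)|\le L$, and so $\theta(z)^2\le(2+L)\tau_z\theta(z)$. Proposition 1(i) applies with $L+2$ in place of $L$. $\blacksquare$

## Appendix D. Proofs of Lemmas 3 and 4

**Proof of Lemma 3** Observe $N_z$ draws from the table of each stratum. In random order, these form an iid sample from $P_0$ or $P_1$, and its size is at least $n$ with probability at least $0.99$. If $n^*(\mathcal A)\le n$, some test therefore rejects with probability at most $0.05$ under the null mixture, and with probability at least $0.6\cdot0.9\cdot0.99>0.53$ under the alternative mixture. We show that the two mixtures are within total variation distance $0.35$.

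Let $O=\{z\ne z_0:N_z\ge2\}$. Give the tester the information $\mathcal F$ consisting of all the counts and the set $D\setminus O$. It has the same law under both mixtures. So do the outcomes outside $O$, which are independent of the other outcomes because $Q_1^{A,B}$ is uniform. Given $\mathcal F$, the set $S$ contains each $z\in O$ independently with probability $\pi_{N_z}$. The pair $(\mathcal F,S)$ determines $D$.

The hypothesis on $\nu$ implies $4\lambda^2/a\le1$. Hence
$$\mathbb E\sum_{z\in S\setminus S_0}\pi_{N_z}(4/a)^{N_z}\le\frac{eK^2}h\sum_{j\ge4}\frac{(4\lambda^2/a)^j}{j!}\le\frac{256\,\nu^4}{a^4K^2h}<10^{-4}.$$
Let $\mathcal G$ be the event that this sum is at most $0.01$ and that $\Xi\le1.1$. It is determined by $(\mathcal F,S)$, and $P(\mathcal G)\ge0.89$.

Fix $\mathcal F$. For $T\subseteq S$, let $L_{S,T}$ be the likelihood ratio of the outcomes in $T$, given $S$, with respect to their null law. The null law is a product over strata. So for an independent copy $S'$ of $S$, and $T=S\cap S'$, expectations over the outcomes satisfy
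$$\mathbb E_0(L_{S,S}L_{S',S'})=\mathbb E_0(L_{S,T}L_{S',T})\le\tfrac12\big(\mathbb E_0L_{S,T}^2+\mathbb E_0L_{S',T}^2\big).$$
Moreover, $\mathbb E_0L_{S,T}^2=\mathbb E[\prod_{z\in T}(1+\chi_{N_z})\,|\,\mathcal F,S]$, with the arguments of $\chi$ as in $\Xi$.

Put $\bar L=\mathbb E_S(1_{\mathcal G}L_{S,S})$. We use the symmetry between $S$ and $S'$, drop the indicator belonging to $S'$, and average over $S'$. Averaging also over $\mathcal F$ and using (3), we get
$$\mathbb E_0\bar L^2\le\mathbb E\Big[1_{\mathcal G}\prod_{z\in S}(1+\pi_{N_z}\chi_{N_z})\Big]\le1.1\,e^{0.01}<1.12 .$$
Since $\mathbb E_0\bar L=P(\mathcal G)$, we have $\mathbb E_0(\bar L-1)^2\le0.34$. The total variation distance is at most $\frac12P(\mathcal G^c)+\frac12\mathbb E_0|\bar L-1|<0.35$. $\blacksquare$

**Proof of Lemma 4** Use the construction without decoys, with $(A_z,B_z)=(1,1/e)$ and $\gamma=1/6$. Then $\theta\equiv1$, and $P_1\in\mathcal A_1(V,\delta)$ by (5). The two mixtures agree unless some light stratum is observed at least twice. This has probability at most $\nu$, and by (4) we have $\nu\le0.1$ when $n\le cK^{1/2}/\delta$. The first paragraph of the preceding proof completes the argument. $\blacksquare$

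## Appendix E. Proof of Theorem 1(ii) and (iii)

**The space.** Take three disjoint sets of $r$ vertices. Assign to each stratum $z$ an *edge* $(v_1(z),v_2(z),v_3(z))$, with one vertex from each set. For a real function $u$ on the vertices, let $u_z$ be the triple of its values on this edge, and put
$$\theta(z)=u(v_1(z))+u(v_2(z))+u(v_3(z)).$$
These functions form a space of dimension at most $3r$.

For (iii), take $r=b^k$, and let $v_1,v_2,v_3$ be the projections onto three disjoint groups of $k$ coordinates. The space is then contained in $V_k$. For (ii), take $r=\lfloor d/3\rfloor$, choose all the $v_i(z)$ independently and uniformly, and enlarge the space to dimension $d$. By Lemma 4, we may assume in both cases that $r$ exceeds a large constant.

**A random triple.** Let $w=\lceil\log_2r\rceil$ and $x_j=2^j-1$. Generate a triple $\xi$ by choosing one of the following three options with equal probabilities, and then permuting the coordinates uniformly.

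1. The triple $\pm(x_{j+1},-x_j,-x_j)$, with a fair sign and with $j\in\{0,\dots,w-1\}$ chosen with probability $\beta_j=2^{-j-1}/(1-2^{-w})$.
2. The triple $(x_j,-x_j,0)$, with $j$ uniform on $\{1,\dots,w\}$.
3. The triple $(0,0,0)$.

The doubling in option 1 adapts examples in which the marginals of three variables do not determine the mean of their sum (Simons, 1977; Puccetti et al., 2019).

The common marginal $\mu$ of the coordinates is symmetric. Every atom has mass at least $1/(9w)$, and $\mu(0)\ge1/3$. Also $\mu(1)\ge P(\xi=(1,0,0))\ge1/36$.

The sum $\bar\xi=\xi_1+\xi_2+\xi_3$ equals the chosen sign in option 1 and is zero otherwise. For $1\le i<w$,
$$\mathbb E(\bar\xi\,1\{\xi_1=x_i\})=(\beta_{i-1}-2\beta_i)/18=0 .$$
For $i=w$ this expectation is $\beta_{w-1}/18\le2^{-w}/9$. By symmetry,
$$|\mathbb E(\bar\xi\,|\,\xi_1)|\le w2^{-w}\le w/r. \tag{8}$$

Let $\rho\le(9w)^3$ be the density of $\xi$ with respect to $\mu^{\otimes3}$. There is also a triple with marginals $\mu$ and sum zero. It is a uniform permutation of $(x,-x,0)$ with probability $3\mu(x)$ for each $x>0$, and is $(0,0,0)$ otherwise. This is possible because $\mu(0)\ge1/3$. Let $\rho_0$ be its density.

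**The prior.** Call a set of edges a *forest* if its vertex–edge incidence graph has no cycle. A nonempty forest contains an edge that meets the other edges in at most one vertex. If $D$ is a forest, draw $u$ with probability
$$\prod_v\mu(u(v))\prod_{z\in D}\rho_0(u_z). \tag{9}$$
Removing such edges one at a time shows that (9) sums to one. If $D$ is not a forest, put $u=0$. In both cases $\theta$ vanishes on $D$.

Set $a=\frac12(9w)^{-3}$, and for light strata let
$$A_z=a\rho(u_z)\big(1+\tanh(\theta(z)/2)\big),\qquad B_z=a\rho(u_z)\big(1-\tanh(\theta(z)/2)\big).$$
These numbers lie in $[0,1]$ and satisfy $A_z=e^{\theta(z)}B_z$. Thus $P_1$ satisfies (1).

Take $\gamma=a^2/(1.6\cdot10^6)$. The assumption on $\delta$ gives $\gamma\ge4000\delta$. Let
$$n=\lfloor c_2w^{-9}R(K,r,\delta)\rfloor,\qquad h=\min(n,r)/1000,$$
where $c_2$ is small. We may assume that $n\ge1$. The three terms of $R$ give
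$$n^2\delta^2/K\le c_2w^{-15}\min\{r,\ K^{1/2}\min(r,n)^{1/4}\}.$$
Since $\gamma^{-2}\le Cw^{12}$, equation (4) gives $\nu\le r/1000$ and $\nu\le aK^{1/2}h^{1/4}/100$.

**The bound on $\Xi$.** Strata belong to $D\cup S$ independently, each with probability at most $(h+\nu)/K$. The number of strata whose edge contains two given vertices is at most $K/r^2$ in case (iii). In case (ii), each stratum independently has this property with probability at most $r^{-2}$. The expected number of cycles in $D\cup S$ is therefore at most
$$\sum_{j\ge2}\big(3(h+\nu)/r\big)^j<10^{-4}.$$

Suppose that $D\cup S$ is a forest. By (9),
$$\Xi=\mathbb E\prod_{z\in D}\rho_0(u_z)\rho_0(u_z')\prod_{z\in S_0}(1+\pi_{N_z}\chi_{N_z}),$$
where now all values of $u$ and $u'$ are iid with law $\mu$. Every factor is nonnegative. Choose an edge that meets the remaining ones in at most one vertex, and integrate over its other two vertices.

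For a decoy the result is $1$. For an edge of $S_0$, note that $\tanh(\bar\xi/2)=\bar\xi\tanh(1/2)$. By (8), the conditional means of $A_z-a$ and $B_z-a$ given one vertex are at most $aw/r$ in absolute value. By bilinearity of $\chi$, the result is at most
$$1+Ca^{-3}(aw/r)^2\le1+Cw^5/r^2.$$
A forest has at most $3r$ edges. Repeating this step gives $\Xi\le\exp(Cw^5/r)\le1.1$.

**The bound on CMI.** With probability at least $0.99$ we have $|D|\le\min(n,r)/10$. If $D$ is also a forest, at least $0.9r$ vertices in each of the three sets carry iid values from $\mu$. Then, with probability at least $0.99$, at least $r/50$ vertices of the first set have value $1$, and at least $r/4$ vertices of each other set have value $0$.

In case (iii), at least $K/800$ strata then have $u_z=(1,0,0)$. In case (ii), the edges outside $D$ are independent of $u$, and each has this property with probability at least $1/800$. No such stratum is a decoy, since it has $\theta(z)=1$. So in both cases, with probability at least $0.99$, at least $K/1000$ light strata have $u_z=(1,0,0)$. On these strata $\rho(u_z)\ge1/36$, and hence $A_z-B_z\ge a/40$. By (5), the CMI is at least $\delta$.

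The exceptional events have total probability below $0.05$. In case (ii), fix an assignment of edges for which this remains true conditionally. Lemma 3 gives $n^*>n$. Finally, $R(K,r,\delta)\ge R(K,d,\delta)/2$ in case (ii), and $R(K,r,\delta)=b^{(m+k)/2}/\delta$ in case (iii). $\blacksquare$

## Appendix F. Proof of the Lower Bound in Theorem 2

We first prove a Gaussian inequality. Its proof adds one coordinate at a time, as in the cavity method (Talagrand, 2011).

**Lemma 5** *Let $\xi,\xi'$ be independent $N(0,G)$ vectors. Let*
$$\chi_i(u,u')=\sum_{\alpha,\beta=1}^2c_{i\alpha\beta}f_{i\alpha}(u)f_{i\beta}(u'),$$
*where the coefficients, the smooth functions $f_{i\alpha}$ and their first two derivatives are bounded by $C_0$. Assume that*
$$\mathbb Ef_{i\alpha}(\xi_i)=0,\qquad\chi_i(-u,-u')=\chi_i(u,u'),\qquad1+\chi_i\ge1/C_0.$$
*There are $\eta_0,C>0$, depending only on $C_0$, such that if $\|G\|_{\rm op}\le\eta_0$ and $0\le\pi_i\le\pi\le1$, then*
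$$\mathbb E\prod_i\big(1+\pi_i\chi_i(\xi_i,\xi_i')\big)\le\exp\Big(C\pi^2\sum_{i\ne j}G_{ij}^2\Big).$$

**Proof** Fix $i$. Let $H=e^\Phi$ be the product of the factors with $j<i$, and write $\langle F\rangle=\mathbb E(FH)/\mathbb EH$. Including the $i$th factor multiplies $\mathbb EH$ by $1+\pi_i\langle\chi_i\rangle$. It suffices to show that
$$|\langle\chi_i\rangle|\le C\pi g_i,\qquad g_i=\sum_{j<i}G_{ij}^2. \tag{10}$$
If $v=G_{ii}=0$, then $\chi_i=0$ almost surely. Otherwise, for $f=f_{i\alpha}$ and a standard normal $\zeta$, let
$$F(u)=\int_0^1\mathbb Ef'\big(tu+\sqrt{(1-t^2)v}\,\zeta\big)\,dt .$$
This is the Ornstein–Uhlenbeck solution of Stein's equation $uF(u)-vF'(u)=f(u)$, and $|F|\le C_0$. Gaussian integration by parts gives
$$\mathbb E(f(\xi_i)H)=\mathbb E(F(\xi_i)\,\mathcal DH),\qquad\mathcal D=\sum_{j<i}G_{ij}\frac{\partial}{\partial\xi_j}.$$
Doing the same in $\xi'$, with the corresponding operator $\mathcal D'$, we obtain
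$$|\langle\chi_i\rangle|\le C\big\langle|\mathcal D\mathcal D'\Phi|+|\mathcal D\Phi|\,|\mathcal D'\Phi|\big\rangle .$$

The Hessian of $\Phi$ is block diagonal, with one $2\times2$ block for each pair $(\xi_j,\xi'_j)$. Its entries are bounded by $C\pi$. Hence $|\mathcal D\mathcal D'\Phi|\le C\pi g_i$ and $|\nabla\mathcal D\Phi|^2\le C\pi^2g_i$.

The law $\langle\cdot\rangle$ is invariant under $(\xi,\xi')\mapsto(-\xi,-\xi')$, and $\mathcal D\Phi$ is odd. Thus $\langle\mathcal D\Phi\rangle=0$. Write $\xi$ and $\xi'$ as images of standard normal vectors under $G^{1/2}$. In these coordinates the negative log density of $\langle\cdot\rangle$ has Hessian at least $(1-C\eta_0)I\succeq\frac12I$.

For such a density, $\operatorname{Var}F\le2\,\mathbb E|\nabla F|^2$ (Brascamp and Lieb, 1976). Therefore $\langle(\mathcal D\Phi)^2\rangle\le C\pi^2g_i$, and the same holds for $\mathcal D'\Phi$. Cauchy–Schwarz gives (10). $\blacksquare$

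**The prior.** By Lemma 4 we may assume that $d\ge100$. Let $\eta\le1/400$ be a small absolute constant. Given $D$, let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto the complement of the span of $\{\varphi(z):z\in D\}$. For a standard normal vector $\zeta$, put
$$\theta(z)=\sqrt{\eta/d}\;\zeta^T\Pi\varphi(z).$$
This function lies in $V$ and vanishes on $D$. Its covariance is $G(z,z')=(\eta/d)\varphi(z)^T\Pi\varphi(z')$, and $G(z,z)\le\eta$.

Fix a smooth even function $0\le\psi\le1$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. By Chebyshev's inequality, $\psi_z=\mathbb E(\psi(\theta(z))\,|\,D)\ge1/2$. Set $a=1/4$, and for light strata let
$$A_z=\frac{\psi(\theta(z))}{4\psi_z}\big(1+\tanh(\theta(z)/2)\big),\qquad B_z=\frac{\psi(\theta(z))}{4\psi_z}\big(1-\tanh(\theta(z)/2)\big).$$
Both lie in $[0,1]$ and have conditional mean $a$. Condition (1) holds, and both of its sides vanish wherever $|\theta(z)|>1$.

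Take
$$\gamma=\tfrac18\tanh^2(\sqrt\eta/200),\qquad h=d/10^4,\qquad n=\lfloor c_3K^{1/2}d^{3/8}/\delta\rfloor .$$
The constant $c_3$ is chosen after $\eta$, and the constant in the assumption on $\delta$ is chosen last. That assumption then gives $\gamma\ge4000\delta$ and $n\ge d$. By (4), $\nu\le Cc_3^2d^{3/4}$. For small $c_3$ we therefore have $\nu\le d^{3/4}$ and $\nu\le aK^{1/2}h^{1/4}/100$.

**Membership of $\mathcal A_1(V,\delta)$.** Since $\mathbb E\|\theta\|^2\le\eta$, we have $\|\theta\|\le1$ with probability at least $0.99$. Also $|D|\le d/100$ with probability at least $0.99$. In that case the average of $G(z,z)$ over the strata is $\eta\operatorname{tr}\Pi/d\ge0.99\eta$. So at most $2\%$ of the strata have $G(z,z)<\eta/2$, and at most a further $2\%$ are not light.

Each remaining stratum satisfies $\sqrt\eta/100\le|\theta(z)|\le1/2$ with probability at least $0.97$. By Markov's inequality, with conditional probability at least $0.86$, at least half of all strata are light and satisfy these bounds. On them $(A_z-B_z)^2\ge2\gamma$. By (5), $P(P_1\in\mathcal A_1(V,\delta))\ge0.8$.

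**The bound on $\Xi$.** Given $D$, each light stratum belongs to $S$ independently with probability at most $\lambda^2$. We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). It states that if independent positive semidefinite $d\times d$ matrices have norm at most $1$ and expected sum at most $\mu I_d$, then their sum has norm at least $t\ge\mu$ with probability at most $d(e\mu/t)^t$.

Apply it to $\sum_{z\in S}\varphi(z)\varphi(z)^T/d$, with $\mu=\nu/d\le d^{-1/4}$ and $t=8$. With probability at least $0.99$, the restriction of $G$ to $S$ has operator norm at most $8\eta$.

Orthonormality gives $\sum_{z,z'}G(z,z')^2\le K^2/d$. By Markov's inequality, with probability at least $0.99$,
$$\sum_{z\ne z'\in S}G(z,z')^2\le100\lambda^4K^2/d=100\nu^2/d .$$

We now apply Lemma 5 on $S_0$, with $f_{z1}=A_z-a$ and $f_{z2}=B_z-a$ regarded as functions of $\theta(z)$. Changing the sign of $\theta(z)$ exchanges $A_z$ and $B_z$. This amounts to relabelling $Y$, so $\chi$ is unchanged when both of its arguments change sign. The lower bound on $1+\chi$ is (3). The constant $C_0$ is absolute, so we can choose $\eta\le\eta_0/8$.

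For $j\ge2$ we have $\pi_j\le\min(1,e\nu/h)$. Hence, with probability at least $0.98$,
$$\Xi\le\exp(C\nu^4/d^3)\le\exp(Cc_3^8)\le1.1 .$$
Lemma 3 gives $n^*(\mathcal A_L(V,\delta))\ge n^*(\mathcal A_1(V,\delta))>n$. $\blacksquare$
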